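# Exact shape of avalanches at the Hopf-transcritical points of the mean-field Wilson-Cowan model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avalanches of a critical branching process have a parabolic mean temporal profile. In the stochastic Wilson-Cowan model, simulations show a strongly tilted profile at the point where the Hopf and transcritical lines meet tricritically. Here we determine the curve that replaces the parabola. We consider the infinite, fully connected network without external input, at any Hopf-transcritical point, tricritical or not. We prove that long avalanches started by one excitatory neuron have a scaling limit that depends on the couplings only through scale factors, and we compute its generating functional. The mean profile is an explicit polynomial in rescaled time, a Weierstrass elliptic function and its derivative. It starts cubically, peaks at about three quarters of the duration, and ends linearly. We also show that the activity of surviving avalanches is asymptotically exponential, and we obtain the limit law of the integrated activity at given duration. These results rest on an exact solution of the absorption problem for a second-order square-root diffusion.

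## I. Introduction

Many systems close to an absorbing-state transition respond to a small perturbation with bursts of activity of all sizes. Besides the exponents of these avalanches, one can measure their *mean temporal profile*, which is a whole universal function and hence a sharper test of a theory [1,2]. For critical branching processes with finite variance, which describe mean-field directed percolation (DP), the profile is a parabola. Skewed profiles occur for moving interfaces [3] and on heavy-tailed networks [4], and they have recently been studied in connection with time irreversibility [5].

In neuroscience, both exponents [6] and profiles [7] serve as evidence of criticality. A standard setting for studying the role of inhibition is the Wilson-Cowan model [8] in its stochastic version [9]. Corral López *et al.* [10] found tilted avalanches in a closely related model. Piuvezam *et al.* [11] then classified the transitions of the Wilson-Cowan model and identified a Hopf tricritical (H+TDP) point. From scaling arguments and simulations, they obtained the exponents $\delta=1$, $\eta=2$, $\tau=5/4$ and $\gamma=4$ there. They also observed a marked asymmetry of the profile and proposed it as an experimental signature. To our knowledge, no scaling function of this class has been computed. Is there an exactly solvable object behind it, as there is for DP, and what is its shape?

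Here we answer this question for the infinite network. Large avalanches follow a diffusion in which square-root noise drives the *acceleration* of the activity. Its coefficients are linear in the state, as for the affine processes that are solved by Riccati equations [12]. However, it reaches zero activity at nonzero speed, so that theory does not account for its absorption. We show that a contour integral over solutions of the Riccati equation does.

Several ingredients have appeared elsewhere. Chapuy and Marckert [13] met the same diffusion in the study of random trees, stopping it before it reaches zero. Le Gall and Perkins [14] showed that super-Brownian local time obeys it with an additional drift. A random time change turns it into integrated Brownian motion, whose first passage is classical [15,16], but this change loses the physical time needed for a profile. The closest calculations are those of Delorme *et al.* [17] and of Zhu and Wiese [18]. They obtained the extension and the symmetric *spatial* shape of interface avalanches from singular Weierstrass solutions of the same Riccati equation, and we borrow their idea of perturbing such a solution and moving its endpoints. What is new here is the solution of the absorbed diffusion in physical time, the avalanche law that follows from it, and the proof that the microscopic model obeys this law.

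## II. The Wilson-Cowan model at a Hopf-transcritical point

Let $E$ and $I$ be the numbers of active excitatory and inhibitory neurons in the fully connected model of Refs. [9,11], with $N$ neurons of each type and no external input. As $N\to\infty$ at fixed $E$ and $I$, the transition rates become

$$
\begin{aligned}
E\to E+1&:\ (w_{EE}E-w_{EI}I)_+, &\qquad E\to E-1&:\ \alpha E,\\
I\to I+1&:\ (w_{IE}E-w_{II}I)_+, & I\to I-1&:\ \alpha I,
\end{aligned}\tag{1}
$$

where $y_+=\max(y,0)$. All our results concern this chain, with $\alpha,w_{EI},w_{IE}>0$ and $w_{II}\ge0$. An avalanche starts at $(E,I)=(1,0)$. Its duration $T$ is the time at which $(0,0)$ is reached, and we measure its size by the integrated activity $S=\int_0^TE(r)\,dr$. We write $\langle F\rangle$ for an expectation and $\langle F;\Omega\rangle$ for $\langle F\mathbf 1_\Omega\rangle$.

Put $\kappa=\alpha+w_{II}$. Throughout, we assume the Hopf-transcritical (HT) conditions

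$$w_{EE}=\alpha+\kappa,\qquad w_{EI}w_{IE}=\kappa^2.\tag{2}$$

They include the H+TDP transition $T_5$ of Ref. [11], where $w_{IE}=\kappa$, and the transition $T_6$, where $w_{IE}<\kappa$. Convenient variables are

$$x=\frac E\sigma,\qquad v=\frac{\kappa E-w_{EI}I}{\sigma},\qquad \sigma=\alpha\kappa(\kappa+w_{EI}).\tag{3}$$

With $\rho=\kappa/w_{EI}$, the excitatory and inhibitory inputs are $\sigma(\alpha x+v)$ and $\rho\sigma(\alpha x+w_{II}v/\kappa)$, and $I=\rho\sigma(x-v/\kappa)$. Both inputs are non-negative in the *linear region* $\alpha x+v\ge0$. In that region $x$ has drift $v$, while $v$ has zero drift and variance rate $2x+O(|v|)$. This points to the diffusion

$$dX=V\,dt,\qquad dV=\sqrt{2X}\,dW,\tag{4}$$

absorbed at the first positive time $D$ at which $X=0$. We set $D=0$ if it starts with $X=0$ and $V<0$, and we set $X=0$ after $D$. Its generator is $L=v\partial_x+x\partial_v^2$.

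## III. The scaling limit and its exact law

### A. Existence and universality

Let $X^{(n)}(r)=E(nr)/(\sigma n^3)$ be the avalanche seen on time scale $n$.

**Result 1.** *Under Eq. (2), $T$ is almost surely finite. There are a constant $H\in(0,\infty)$ and a parameter-free measure $\mu$ on pairs $(D,X)$, with $X$ continuous, such that:*

*(i) For every $t>0$, the law of $(T/n,X^{(n)})$, restricted to $T>nt$ and multiplied by $n/H$, converges weakly to the restriction of $\mu$ to $D>t$ as $n\to\infty$.*

*(ii) Under $\mu$, the duration has density $3/t^2$ and is independent of the normalized avalanche $Y(u)=X(uD)/D^3$, $0\le u\le1$.*

*(iii) The function $m(u)=\langle Y(u)\rangle$ is continuous, and for every $1<c\le\infty$,*

$$\Big\langle \frac{E(uT)}{T^3}\,\Big|\,n<T\le cn\Big\rangle\to\sigma m(u),\qquad \Big\langle \frac{S}{T^4}\,\Big|\,n<T\le cn\Big\rangle\to\sigma\!\int_0^1\! m .$$

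### B. Generating functional

Fix $t$ and a function $f\ge0$ of class $C^1$ on the real line, with $f$ and $f'$ bounded. For $s<t$ and $\zeta\ge0$, let $B$ be the non-negative solution on $[s,t]$ of

$$B''=B^2-f,\qquad B(s)=\zeta,\qquad B(t)=0.\tag{5}$$

Denote its end slopes by $A(s,\zeta)=-B'(s)$ and $a(s,\zeta)=-B'(t)$. Appendix A shows that these extend analytically to $\operatorname{Re}\zeta>0$. As $\zeta\uparrow\infty$, $B$ increases to a solution $B_*$ that blows up at $s$, and we write $a_*(s)=-B_*'(t)$.

For the diffusion started from $(x,v)$ at time $s$, and for $\lambda\ge0$, let

$$U(s,x,v)=\Big\langle e^{-\int_s^tfX\,dr-\lambda X(t)};\ X(t)>0\Big\rangle .$$

**Result 2.** *For $x\ge0$, $(x,v)\ne(0,0)$ and any $c>0$,*

$$U(s,x,v)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{\partial_\zeta a}{a+\lambda}\,e^{Ax+\zeta v}\,d\zeta .\tag{6}$$

*Moreover, for $t>0$ the avalanche measure satisfies*

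$$\mu\Big[e^{-\int_0^tfX\,dr-\lambda X(t)};\,D>t\Big]=\frac{d}{ds}\ln\big[a_*(s)+\lambda\big]\Big|_{s=0}.\tag{7}$$

Equation (6) is proved in Appendix B. Result 1 and Eq. (7) are proved in Appendix C. In the next two sections we work out their consequences.

## IV. Scaling functions for activity and size

### A. Activity of surviving avalanches

For constant $f=q\ge0$, Eq. (5) has the first integral $B'^2=a^2-2qB+\frac23B^3$. Therefore $a_*(s)=b(t-s)$, where $b(\ell)$ is defined by

$$\ell=\int_0^\infty\frac{dy}{\sqrt{b^2-2qy+\frac23y^3}}.\tag{8}$$

For $q=0$ this gives $b=6p/\ell^3$ and $B_*(r)=6\ell^{-2}\wp\big((r-s)/\ell\big)$, with $\ell=t-s$. Here $\wp$ is the Weierstrass function satisfying

$$\wp'^2=4\wp^3+p^2,\qquad p=\left(\frac{\Gamma(1/3)^3}{2\pi\sqrt3}\right)^3=5.5137\ldots\tag{9}$$

It has $\wp(1)=0$ and $\wp'(1)=-p$. Its Laurent series is $\wp(u)=u^{-2}(1-y+y^2/13-y^3/247+\cdots)$, with $y=p^2u^6/28$.

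For $f=0$ and $t=1$, the right-hand side of Eq. (7) equals $3\cdot6p/(6p+\lambda)$. Hence, as $t\to\infty$,

$$P(T>t)\sim\frac{3H}{t},\qquad P\big(E(t)>y\sigma t^3\mid T>t\big)\to e^{-6py}.\tag{10}$$

The tail bound (C6) below makes the means converge as well, so $\langle E(t)\rangle\sim\sigma Ht^2/(2p)$. Thus Yaglom's exponential law for critical branching [19] survives at the HT point, although the activity now grows as $t^3$ instead of $t$.

### B. Size at given duration

Taking $f=q$ in Eq. (7), and evaluating it and its $\lambda$-derivative at $\lambda=0$, gives

$$\mu\big[e^{-q\int_0^tX};D>t\big]=-\frac{b'(t)}{b(t)},\qquad \mu\big[X(t)e^{-q\int_0^tX};D>t\big]=-\frac{b'(t)}{b(t)^2}.$$

The first quantity decreases for two reasons. Surviving avalanches lose weight, at a rate equal to $q$ times the second quantity. Other avalanches end, which by Result 1(ii) contributes $3t^{-2}\langle\exp(-qt^4\int Y)\rangle$. Subtracting the first contribution, we find

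$$\Big\langle\exp\Big(-qt^4\!\int_0^1Y\,du\Big)\Big\rangle=\frac{t^2}{3}\,\frac{d}{dt}\,\frac{b'(t)-q}{b(t)}.\tag{11}$$

Equations (8) and (11) determine the limit law of $S/(\sigma T^4)$.

By (C6), avalanches with $T\le\epsilon n$ contribute only $O(\epsilon^2/n)$ to $P(S>\sigma n^4)$. Result 1 then gives $P(S>y)\sim3H\langle(\int Y)^{1/4}\rangle(\sigma/y)^{1/4}$. In summary, the four exponents of Ref. [11] hold at every HT point of the infinite network, and they come with explicit scaling functions.

## V. The mean temporal profile

**Result 3.** *Under Eq. (2), the limiting mean profile of Result 1 is*

$$\boxed{\,m(u)=\frac{2\wp(u)\,[1-u\wp(u)]+(1-u)\,[1-2u^2\wp(u)]\,\wp'(u)}{3p^2}\,}\tag{12}$$

*with $\wp$ and $p$ as in Eq. (9). In particular,*

$$m(u)\underset{u\to0}{\sim}\frac{u^3}{21},\qquad m(u)\underset{u\to1}{\sim}\frac{1-u}{3p},\qquad \int_0^1m=\frac1{6p}-\frac{4\pi}{9\sqrt3\,p^2}.\tag{13}$$

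To prove this, replace $f$ by $\epsilon f$, and let $w$ be the difference between the corresponding $B_*$ and the solution $B_*^0$ for $f=0$. The maximum principle, applied at finite $\zeta$ before taking the limit, gives $0\le w\le C\epsilon(r-s)$. Also,

$$w''=2B_*^0w+w^2-\epsilon f.$$

With $u=(r-s)/\ell$, the function $\varphi=2\wp(u)+u\wp'(u)$ solves $\varphi''=2B_*^0\varphi$. It vanishes as $u^4$ at $r=s$ and equals $-p$ at $r=t$. Now integrate $(\varphi w'-\varphi'w)'=\varphi(w^2-\epsilon f)$ over $(s,t)$. The boundary term at $s$ vanishes, because $w'$ diverges at most logarithmically there. Dividing by $a_*=6p/\ell^3$, we obtain

$$\frac{\partial\ln a_*(s)}{\partial\epsilon}\Big|_{0^+}=\int_s^tf(r)\,\ell^3k(u)\,dr,\qquad k(u)=-\frac{2\wp+u\wp'}{6p^2}.\tag{14}$$

By a shift of time, Eq. (7) holds for avalanches starting at any $s<t$. We integrate it over $s\in[s_1,s_2]$, with $f$ supported in $(s_2,t)$, and differentiate at $\epsilon=0^+$ by monotone convergence. Writing $M(r,t)=\mu[X(r);D>t]$, this yields

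$$\int_{s_1}^{s_2}\!ds\int f(r)\,M(r-s,t-s)\,dr=-\Big[\int f(r)\,\ell^3k(u)\,dr\Big]_{s=s_1}^{s=s_2}.\tag{15}$$

On the other hand, Result 1(ii) gives

$$M(r,t)=3r^2\int_0^{r/t}m(y)\,y^{-3}\,dy .\tag{16}$$

This integral is finite by Eq. (15), so $M$ is continuous. Since $f$, $s_1$ and $s_2$ are arbitrary, Eq. (15) implies $M(r,t)=t^2[3k+(1-u)k']$ with $u=r/t$. Comparing with Eq. (16) and using $\wp''=6\wp^2$, we arrive at

$$3m=2g+(1-u)g',\qquad g=uk'-3k=\frac{\wp\,(1-u^2\wp)}{p^2},$$

which is Eq. (12).

The two edge behaviors follow from $g\sim u^4/28$ and $g\sim(1-u)/p$. An integration by parts gives $\int m=\int g=[p/6-\frac23\zeta_W(1)]/p^2$, where $\zeta_W$ is the Weierstrass zeta function. The substitution $y=\wp(u)$ reduces $\zeta_W(1)$ to a beta integral, with value $2\pi/(3\sqrt3)$. This completes the proof.

Numerical evaluation of Eq. (12) gives Table I and an area of $3.711\times10^{-3}$. Table II compares the profile with the parabola. The skewness is negative, as observed in Ref. [11].

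**Table I.** The universal profile.

| $u$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $10^3\,m$ | 0.045 | 0.343 | 1.091 | 2.413 | 4.302 | 6.478 | 8.209 | 8.265 | 5.454 |

**Table II.** Mean-field avalanches. The skewness is that of the profile normalized to unit area.

| | DP | HT, including H+TDP |
|---|---|---|
| Activity of survivors | exponential, mean $\propto t$ | exponential, mean $\sigma t^3/(6p)$ |
| Mean profile | $\propto T\,u(1-u)$ | $\sigma T^3m(u)$ |
| Onset | linear | cubic |
| End | linear | linear |
| Peak position | $1/2$ | $0.755$ |
| Skewness | $0$ | $-0.53$ |

The amplitude $1/21$ in Eq. (13) coincides with the one found by Zhu and Wiese [18] at the spatial edges of interface avalanches, whose profile is cubic at both ends. A neuronal avalanche begins in the same way but ends differently, because Eq. (4) reaches $X=0$ with nonzero velocity.

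## VI. Conclusions

We have obtained the exact law of long avalanches in the infinite Wilson-Cowan network at its Hopf-transcritical points. The law is encoded in the singular solutions of one ordinary differential equation. It gives an exponential distribution for the surviving activity, an elliptic-integral formula for the size at given duration, and a closed form for the mean profile. Since $\sigma$ is explicit, the profile can be compared with simulations without fitting any parameter.

Tricriticality plays no role in this limit: $T_5$ and $T_6$ have the same avalanche law. Observing the curve (12) would therefore indicate the double degeneracy (2), but would not distinguish between these two transitions.

We have taken $N\to\infty$ before the long-duration limit, and we have stayed exactly at the HT point. Finite-size cutoffs, where saturation matters, and the crossover from the parabola to Eq. (12) are not treated here.

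## Appendix A: The boundary-value problem

Let $\ell=t-s$ lie in a bounded interval $(0,\ell_0]$. Constants $C$ may depend on $f$ and $\ell_0$, the symbol $\|\cdot\|$ denotes the supremum norm, and subscripts $s,\zeta$ denote derivatives.

**Real boundary values.** Zero and a large constant are a subsolution and a supersolution of Eq. (5), so a non-negative solution exists. The maximum principle gives uniqueness, monotonicity in $\zeta$ and $f$, and

$$B(r)\le6(r-s)^{-2}+\|f\|^{1/2}.\tag{A1}$$

Hence $B_*$ exists. It blows up at $s$, since it dominates the limit for $f=0$, which the first integral gives explicitly.

For $\zeta>0$ one has $B>0$ on $[s,t)$ and $a>0$. The operator $-d^2/dr^2+2B$ with zero boundary values is invertible, so $B$ is smooth in $\zeta$ and $C^1$ in $s$ by the implicit function theorem. The restriction of a solution to $[s',t]$ is again a solution. Differentiating this statement in $s'$ gives

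$$a_s=Aa_\zeta,\qquad A_s=AA_\zeta-\zeta^2+f(s).\tag{A2}$$

**Complex boundary values.** Put $\psi_j=\partial_\zeta^jB$. The function $\psi_1$ solves $\psi_1''=2B\psi_1$ with end values $1$ and $0$, so $0\le\psi_1\le(t-r)/\ell$. For $j\ge2$,

$$-\psi_j''+2B\psi_j=-\sum_{i=1}^{j-1}\binom ji\psi_i\psi_{j-i},\qquad\psi_j(s)=\psi_j(t)=0.$$

By induction, $(-1)^{j-1}\psi_j\ge0$. Thus $B(r)$ and $a$ are Bernstein functions of $\zeta$.

Every Bernstein function has the form $\phi(\zeta)=c_0+c_1\zeta+\int(1-e^{-\zeta y})\,\nu(dy)$ with $c_0,c_1,\nu\ge0$ [20]. It therefore extends analytically to $\operatorname{Re}\zeta>0$, where

$$\operatorname{Re}\phi(\zeta)\ge\phi(\operatorname{Re}\zeta),\qquad|\phi(\zeta)|\le3\phi(|\zeta|),\qquad|\phi'(\zeta)|\le\phi'(\operatorname{Re}\zeta).$$

If $\phi$ is bounded, then $\phi(\zeta)\to\phi(\infty)$ as $\operatorname{Re}\zeta\to\infty$.

By the identity theorem, the extended $B$ still solves the integral form of Eq. (5). The slopes $a$ and $A$ are analytic in $\zeta$ and locally bounded, hence jointly continuous in $(s,\zeta)$ by Vitali's theorem. The integrated form of (A2) then extends too. We record that $\operatorname{Re}B\ge0$, $\operatorname{Re}a>0$ and $|a_\zeta|\le1/\ell$.

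Finally, $\operatorname{Re}B(r;\zeta)\ge B(r;\operatorname{Re}\zeta)$, with equality at $r=s$. Together with $B(r;0)\ge0=B(s;0)$, this gives

$$\operatorname{Re}A(s,\zeta)\le A(s,\operatorname{Re}\zeta),\qquad A(s,0^+)\le0.\tag{A3}$$

**Estimates for $\operatorname{Re}\zeta>0$.** If $y''=Qy-F$ with $\operatorname{Re}Q\ge0$, then $|y|''\ge-|F|$ in the sense of distributions. So $|y|$ exceeds the linear interpolation of its end values by at most $\|F\|(r-s)(t-r)/2$. In particular, $|B|\le|\zeta|+\|f\|\ell^2$.

On the second half of $[s,t]$, (A1) gives $|B|\le C\ell^{-2}$ and $|B''|\le C\ell^{-4}$. Therefore $|a|\le C\ell^{-3}$. Multiplying Eq. (5) by $B'$ and integrating,

$$A^2=\tfrac23\zeta^3+a^2-2f(s)\zeta-2\!\int_s^t\! f'B=\tfrac23\zeta^3+O(\ell^{-6}+|\zeta|).\tag{A4}$$

For real $\zeta>\|f\|^{1/2}$ one has $A>0$, since otherwise $B$ would increase forever. It follows that $A/A_0\to1$ as $|\zeta|\to\infty$, locally uniformly in $s$, where $A_0(\zeta)=\sqrt{2/3}\,\zeta^{3/2}$.

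Next consider $\chi=A\psi_1+B'$. It satisfies

$$\chi''=2B\chi-f',\qquad\chi(s)=0,\qquad\chi(t)=-a,\qquad\chi'(t)=-Aa_\zeta-f(t).$$

Thus $|\chi|\le C\ell^{-4}(r-s)$. On the second half of the interval $|\chi''|\le C\ell^{-5}$, so $|Aa_\zeta|\le C\ell^{-4}$. Combining this with (A4) and $|a_\zeta|\le1/\ell$,

$$|a_\zeta|\le C\ell^{-1}(1+\ell^2|\zeta|)^{-3/2}.\tag{A5}$$

For a lower bound on $a$, let $d=|a|+\ell\|f\|$ and suppose that $d<\ell^{-3}/2$. Integrate Eq. (5) backward from $t$. As long as $|B|\le2d\ell$, one finds $|B|\le d\ell+2d^2\ell^4<2d\ell$. The bound therefore persists down to $r=s$, and in all cases

$$|a|+\ell\|f\|\ge\tfrac12\min\big(|\zeta|/\ell,\ \ell^{-3}\big).\tag{A6}$$

**The limit of large $\zeta$.** Since $|a_s|\le C\ell^{-4}$, the convergence $a\to a_*$ as $\operatorname{Re}\zeta\to\infty$ is locally uniform in $s$. Take $s_j\to s$ and $\operatorname{Re}\zeta_j\to\infty$. By continuous dependence on the final slope, $B\to B_*$ on compact subsets of $(s,t]$.

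The data $\chi(t)$ and $\chi'(t)$ stay bounded along this sequence. Every limit point of $\chi$ solves $\chi''=2B_*\chi-f'$ with $\chi(s^+)=0$ and $\chi(t)=-a_*(s)$. That problem has only one solution, by the maximum principle. So $\chi'(t)$, and with it $a_s$, converges to a limit depending only on $s$. We conclude that $a_*$ is $C^1$ and that

$$Aa_\zeta\to a_*'(s)\quad\text{as }\operatorname{Re}\zeta\to\infty,\ \text{locally uniformly in }s.\tag{A7}$$

## Appendix B: Exact solution of the absorbed diffusion

**The process.** In the clock $\int X\,dt$, the velocity $V$ in Eq. (4) is a Brownian motion with variance rate 2, and $X^2/2$ is its integral. An integrated Brownian motion not started at rest at the origin reaches zero in finite time, with nonzero velocity [15]. The inverse clock is finite there, since an inverse square root is integrable at a simple zero. Hence Eq. (4) has a unique law up to $D$ from each $(x,v)\neq(0,0)$, and almost surely $D<\infty$ and $V(D)<0$.

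**Proof of Eq. (6).** For $\lambda>0$, define

$$\tilde U(s,x,v)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}G\,e^{Ax+\zeta v}\,d\zeta,\qquad G=\frac{a_\zeta}{(a+\lambda)^2}.$$

Put $\zeta=\ell\omega$. Since $|a+\lambda|\ge\max(|a|,\lambda)$, the bounds (A5) and (A6) give

$$|G\,d\zeta|\le C_\lambda(1+|\omega|)^{-3/2}\,|d\omega|\tag{B1}$$

uniformly in $\ell$ and $c$. By (A3) and (B1), $\tilde U$ is continuous on $\{s<t,\ x\ge0\}$ and does not depend on $c$. It has four further properties.

1. *It is bounded.* Let $c\to0$ and use (A3) and (B1).

2. *It vanishes for $x=0$, $v\le0$.* Let $c\to\infty$ and use (B1).

3. *It solves the backward equation for $x>0$.* By (A4), $\operatorname{Re}A\le-|\zeta|^{3/2}/C$ far along the contour. The derivatives of $A$ and $G$ grow at most polynomially, by Cauchy's estimates and (A2), so we may differentiate under the integral. From (A2) we get $G_s=(AG)_\zeta$ and
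$$(\partial_s+L-fx)\big(Ge^{Ax+\zeta v}\big)=\partial_\zeta\big(AGe^{Ax+\zeta v}\big).$$
The right-hand side integrates to zero.

4. *It tends to $xe^{-\lambda x}$ locally uniformly as $s\uparrow t$.* Choose $c=\ell$. For bounded $\omega$ one has $B''=O(1)$, so $a$ and $A$ both equal $\omega+O(\ell)$, and $\ell a_\zeta\to1$. By dominated convergence the limit is $\frac1{2\pi i}\int e^{\omega x}(\omega+\lambda)^{-2}d\omega=xe^{-\lambda x}$.

By Itô's formula and properties 1 and 3, the process $e^{-\int_s^rfX}\,\tilde U(r,X(r),V(r))$, stopped at absorption, is a bounded martingale for $s\le r<t$. Properties 2 and 4 identify its limit as $r\uparrow t$, so

$$\tilde U(s,x,v)=\big\langle X(t)\,e^{-\int_s^tfX-\lambda X(t)}\big\rangle .$$

Integrating over the Laplace parameter from $\lambda\ge0$ to $\infty$ gives Eq. (6). Fubini's theorem applies because $\operatorname{Re}a\ge a(s,c)>0$ on the contour. Equation (6) shows that $U$ is jointly continuous. Taking $f=\lambda=0$, we see that the law of $D$ has no atom in $(0,\infty)$.

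**Small initial states.** Write $z=(x,v)$ and $R(z)=\max(x^{1/3},|v|^{1/2})$. In Eq. (6), choose $c=R^{-2}$, rescale $\zeta$ by the same factor, and write $a_\zeta=(Aa_\zeta)/A$. The bounds (A3)–(A5) give domination, while (A4) and (A7) give the pointwise limit. Hence, as $R\to0$ and locally uniformly in $s$,

$$U(s,z)=\frac{a_*'(s)}{a_*(s)+\lambda}\,h(z)+o(R),\qquad h(z)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{A_0x+\zeta v}}{A_0}\,d\zeta .\tag{B2}$$

The function $h$ plays the role of the harmonic function of Ref. [16]. We need the following properties of it.

- It is homogeneous: $h(y^3x,y^2v)=y\,h(x,v)$.
- It satisfies $Lh=0$, since $L$ maps the integrand to $\partial_\zeta e^{A_0x+\zeta v}$.
- On the boundary, $h(0,v)=\sqrt{6v_+/\pi}$.
- It is positive for $x>0$. Indeed, $e^{A_0x}=\langle e^{-\zeta\xi}\rangle$ for a $3/2$-stable variable $\xi$ supported on the whole line, so $h(x,v)=\langle h(0,v-\xi)\rangle$.
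- It is smooth on $\{x\ge0\}$ away from the origin, and it vanishes to infinite order on $\{x=0,\ v<0\}$.

For the last property, smoothness is clear when $x>0$. Near $x=0$ with $v>0$, bend the contour toward the directions $\pm2\pi/3$. For $v=-1$, substitute $\zeta=\omega/x^2$ with $\operatorname{Re}\omega=2/3$. On this line $\operatorname{Re}[A_0(\omega)-\omega]\le-2/9$, so each derivative of $h$ is bounded by a power of $1/x$ times $e^{-2/(9x^2)}$.

## Appendix C: Do microscopic avalanches follow the diffusion?

We correct $h$ for the discrete dynamics and restart the chain at an intermediate scale, following the strategy of Denisov and Wachtel for integrated random walks [21].

Now $z(r)=(x(r),v(r))$ denotes the chain, and $\mathcal G$ is its generator. Let $R_{\max}=\sup_rR(z(r))$, and let $\theta_y$ be the first time at which $R\ge y$. Each set $\{R\le y\}$ contains finitely many states, and one jump changes $R$ by $O(1)$. A subscript $z$ indicates the initial state when it is not the single seed.

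**Step 1: Large initial states.** Suppose that the initial states satisfy $(x/n^3,v/n^2)\to z\ne0$. We claim that

$$\big(T/n,\ X^{(n)},\ R_{\max}/n\big)\ \Rightarrow\ \Big(D,\ X,\ \max_{[0,D]}R(X,V)\Big),\tag{C1}$$

where the diffusion starts from $z$.

Let $T'$ be the exit time from the linear region. Stop the chain at $T'$, and localize by also stopping it when $R/n$ becomes large. Under the rescaling, $x-\int v$ is a martingale with bracket $O(n^{-2})$, and $v$ is a martingale with bracket $\int2x+O(n^{-1})$. The jumps tend to zero. The stopped paths are therefore tight, and every limit solves Eq. (4) up to the limit of $T'/n$.

This limit time cannot exceed $D$, because $X$ stays non-negative and $V(D)<0$. It cannot be smaller than $D$, because at time $T'$ one has $0\le\alpha x<-v$, which forces $X=0$ and $V\le0$ in the limit. So the stopped chain and $T'/n$ converge jointly to the diffusion and $D$. Since this holds along every approximating sequence, the limit law is continuous in $z$.

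At time $T'$, both $E$ and $I$ are $O(n^2)$ in probability. The rates (1) are Lipschitz and homogeneous of degree one. By the law of large numbers for density-dependent chains [22], $(E,I)/n^2$ then follows the rate equations over any bounded time interval.

Write $s^E$ and $s^I$ for the two inputs. In the rate equations, the region $s^E\le0$ is invariant, because $\dot s^E=-\alpha s^E-w_{EI}(s^I)_+$ there. In that region $E$ decays exponentially, and so does $I$. Moreover $v\le0$ and $\sigma\dot v=-\alpha\sigma v-w_{EI}(s^I)_+\ge0$, so $|v|$ does not increase. Consequently, for each $\epsilon>0$, the quantity $R$ falls below $\epsilon n$ within a time after $T'$ that is bounded in probability, and meanwhile it increases by at most $o(n)$. Step 2 controls the rest of the avalanche.

**Step 2: A rough bound.** By Step 1 and the compactness of $\{R=1\}$, there is a constant $K\ge1$ with the following property. For each $\epsilon>0$ there is $y_0$ such that, from any state with $R(z)=y\ge y_0$, the chain has probability at least $2/3$ of reaching $R\le\epsilon y$ before time $Ky$ and before reaching $R\ge Ky$.

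Choose $\nu\in(0,1]$ and $\epsilon$ so that $(2K)^\nu=2$ and $\epsilon^\nu=1/4$. Divide the trajectory into stages.

- From a state with $R\ge y_0$, a stage ends at the first of the three events above. Taking $y_0$ large, $R$ is multiplied by at most $2K$. So $R^\nu$ is multiplied on average by at most $\frac23\cdot\frac14+\frac13\cdot2=\frac56$.
- From the finitely many states with $0<R<y_0$, a stage ends after unit time, or on reaching a fixed level of $R$ that deactivations alone cannot reach. The avalanche ends during such a stage with probability bounded below.

For large $C_1$, the function $R^\nu+C_1\mathbf 1_{z\ne0}$ therefore contracts on average by a fixed factor in each stage. The duration of a stage and the maximum of $R$ during it are at most $C$ times its initial value of $R$. Summing over stages gives

$$\big\langle(T+R_{\max})^\nu\big\rangle_z\le CR(z)^\nu.\tag{C2}$$

This proves $T<\infty$ and completes the proof of (C1). It also shows that, from any state with $R\le y$, the avalanche ends within time $Cy$ with probability at least $1/2$. Hence, for $y\ge1$ and any initial state, the total time spent in $\{0<R\le y\}$ has second moment at most $Cy^2$.

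**Step 3: The constant $H$.** By homogeneity, $\partial_x^i\partial_v^jh=O(R^{1-3i-2j})$. In the linear region, Taylor's formula gives $\mathcal Gh=Lh+O(1/R)=O(1/R)$. Outside that region, $v<0$ and $x\le|v|/\alpha$. There $h$ is smaller than any power of $1/R$ at the state and its neighbors, by its vanishing to infinite order. So $|\mathcal Gh|\le C/R$ at all nonzero states. Splitting into dyadic ranges of $R$ and using Step 2,

$$\Big\langle\int_0^T|\mathcal Gh|\,dr\Big\rangle_z\le C+C\sum_{j\ge0}P_z(\theta_{2^j}<\infty)\le C\ln\big(2+R(z)\big).$$

Dynkin's formula now shows that

$$H(z)=\lim_{y\to\infty}\big\langle h(z(\theta_y));\ \theta_y<\infty\big\rangle_z\tag{C3}$$

exists and equals $h(z)+O(\ln(2+R))$.

At the states $(E,0)$ with large $E$, one has $h\sim\sqrt{6/\pi}\,R$, so $H(z)>0$. The single seed reaches these states with positive probability. Its value of $H(z)$, which we call $H$, is therefore positive and finite.

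**Step 4: Sharp bounds.** For large $y$ and $y\le R(z)\le y+C$,

$$P_z(\theta_{2y}<\infty)\le\tfrac14+C'h(z)/y.$$

Otherwise there would be a sequence with $y\to\infty$ and $h(z)/y\to0$ along which this probability exceeds $1/4$. The rescaled states would tend to $(0,-1)$, where $D=0$, contradicting (C1).

With (C3), we obtain $P(\theta_{2y}<\infty)\le\frac14P(\theta_y<\infty)+C/y$, and so

$$P(\theta_y<\infty)\le C/y.\tag{C4}$$

By (C4) and Step 2, the time between $\theta_{2^j}\wedge T$ and $\theta_{2^{j+1}}\wedge T$ has second moment at most $C2^j$. Minkowski's inequality then gives

$$\big\langle(\theta_y\wedge T)^2\big\rangle\le Cy.\tag{C5}$$

**Step 5: The generating functional and the limit measure.** Let $F_n$ be $\exp[-\int_0^tfX^{(n)}-\lambda X^{(n)}(t)]$ on $\{T>nt\}$, and zero otherwise. Fix $\epsilon$ with $\epsilon^{1/4}<t/2$, and put $\theta=\theta_{\epsilon n}$.

By (C5), $nP(\theta\wedge T>\epsilon^{1/4}n)\le C\epsilon^{1/2}$. Before $\theta$ one has $X^{(n)}\le\epsilon^3$. By (C4), dropping that part of the integral changes $n\langle F_n\rangle$ by $O(\epsilon^2)$.

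We apply the Markov property at $\theta$. By (C1), the continuity of $U$ and the absence of atoms of $D$, the remaining expectation differs from $U$ by $o(1)$ as $n\to\infty$. This holds uniformly over the rescaled times and states involved, which lie in a compact set. Using (C4) again,

$$n\langle F_n\rangle=n\Big\langle U\Big(\frac\theta n,\frac{x(\theta)}{n^3},\frac{v(\theta)}{n^2}\Big);\ \theta\le\epsilon^{1/4}n\Big\rangle+O(\epsilon^{1/2})+o(1).$$

Now insert (B2). Its error $o(\epsilon)$ is multiplied by $nP(\theta<\infty)\le C/\epsilon$. In the main term, homogeneity turns $n$ times the rescaled $h$ into $h(z(\theta))$. By (C3) and (C5),

$$\big\langle h(z(\theta));\ \theta\le\epsilon^{1/4}n\big\rangle=H+O(\epsilon^{3/2})+o(1).$$

Letting $n\to\infty$ and then $\epsilon\to0$, we find $n\langle F_n\rangle\to Ha_*'(0)/[a_*(0)+\lambda]$. For $f=\lambda=0$, this reads $nP(T>nt)\to3H/t$.

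The same decomposition proves tightness. Apart from a mass $C\epsilon^{1/2}$, a rescaled path stays below $\epsilon^3$ for a short time and then follows a family that is tight by (C1), with continuous limits and total mass at most $C/\epsilon$. The functionals just computed determine any limit of the path up to time $t$ on $\{D>t\}$, for every $t$. Since paths vanish after $D$, the limit is unique. This proves Result 1(i) and Eq. (7), and it shows that $\mu$ contains no parameter.

Replacing $n$ by $cn$ leaves $Y$ unchanged, so $\mu(Y\in\cdot\,,D>c)=c^{-1}\mu(Y\in\cdot\,,D>1)$. This proves Result 1(ii).

**Step 6: Convergence of means.** Let $\Phi=x^2+n^2v_+^2+n^6$. At every state, the drift of $x$ is at most $v_+$ and the jump rate of $x$ is at most $Cx$. The drift of $v$ vanishes for $v>0$, and the total jump rate is at most $C(x+1)$ wherever a jump can change $v_+$. Hence

$$\mathcal G\Phi\le2xv_++Cn^2(x+1)\le C\Phi/n.$$

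We apply the maximal inequality to the supermartingale $e^{-Cr/n}\Phi(z(r))$ from time $\theta_n$, at which $\Phi\le Cn^6$. Together with (C4), this gives

$$P\Big(\sup_{r\le2n}x(r)>yn^3\Big)\le\frac{C}{ny^2},\qquad y\ge1.\tag{C6}$$

Summing over the ranges $2^jn<T\le2^{j+1}n$ yields $P(\sup_rx(r)>yT^3\mid T>n)\le C/y^2$. The normalized paths therefore have uniformly integrable suprema, and $\sup Y$ is integrable. This proves Result 1(iii).
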